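\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs,enumitem}
\setlist[itemize]{label=--}
\setlist[enumerate]{label=(\arabic*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\res}{\operatorname{res}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries The Price of Relaxation in Loopy Belief Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\noindent\textbf{Abstract.}
Residual belief propagation can be parallelized by replacing its priority queue with a relaxed scheduler such as the Multiqueue. On single-source trees, this multiplies the number of updates by at most a small polynomial in the relaxation parameter. We ask what it can cost on graphs with cycles, and show that the cost can be exponential.

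We work with attractive binary models. We first prove that, with an exact queue and residuals rounded to relative precision $\eta$, the algorithm reaches tolerance $\eps$ after at most $4N^2/(\eta\eps)$ updates, where $N$ is the number of messages. This holds for all graphs, fields, coupling strengths and initial messages. Without rounding, the algorithm can run forever. We then construct an attractive model with $n$ nodes and one cycle on which, from uniform messages, the exact queue needs $O(n)$ updates, while a Multiqueue of any fixed size $m\ge3$ needs $2^{\Omega(n)}$ with high probability. The lower bound extends to all fair schedulers of bounded rank that make occasional errors, including one that errs once in a million steps, by a single rank.
\end{quote}

\section{Introduction}

\emph{Relaxed schedulers} let many threads share a priority queue by allowing tasks to be returned slightly out of order. Their use rests on the expectation that small errors in the order cause little extra work. For greedy graph algorithms, shortest paths and several incremental algorithms, this has been proved~\cite{ABKN,AKN}.

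Aksenov, Alistarh and Korhonen~\cite{AAK} brought this approach to \emph{residual belief propagation}~\cite{EMK}, which always updates the message that would change the most. With a Multiqueue~\cite{RSD} as the scheduler, they measured fewer than $9\%$ additional updates. They also conjectured that the randomness of the scheduler helps the algorithm escape from cyclic schedules.

\paragraph{The cost of relaxation.}
The analysis in~\cite{AAK} concerns trees. Its worst case is an adversarial scheduler that chooses among the top $q$ messages and thereby inflates the work by a factor of order $q$. All of the extra updates there are idle: the scheduler delays the computation but does not change it.

On a graph with cycles, an out-of-order update can also create new work. This raises the following question. \emph{If residual belief propagation is fast with an exact queue, must it remain polynomial with a relaxed one?} The question is most meaningful for a scheduler that is not adversarial, and for a class of models on which the exact algorithm is always fast. As far as we know, such classes were available only through contraction assumptions or the absence of cycles.

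\paragraph{Our contributions.}
We answer the question for \emph{attractive} binary models, that is, ferromagnetic Ising models with arbitrary external fields.
\begin{itemize}[leftmargin=4.5mm]
\item \textbf{The exact queue is polynomial.} If residuals are rounded down to powers of $1+\eta$ and ties are broken by any fixed order, the algorithm stops within $4N^2/(\eta\eps)$ updates on every attractive model, from every initial state (Theorem~\ref{thm:exact}). Only priorities are rounded, not messages, and one may take $\eta=1$.
\item \textbf{Rounding is necessary.} With real-valued priorities, the algorithm can run forever on a ferromagnet with $16$ nodes (Theorem~\ref{thm:forever}).
\item \textbf{Relaxation is exponential.} On an attractive model with a single cycle, the exact queue needs $O(n)$ updates. The Multiqueue, the uniform top-$q$ scheduler, and a broad class of other schedulers need $\exp(n/\operatorname{poly}(q))$ (Theorem~\ref{thm:relaxed}). This holds for the standard uniform initialization, with or without rounding.
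\end{itemize}
Thus two ways of approximating the priority order have opposite effects in the worst case. Coarsening the \emph{values} of the priorities forces termination in polynomial time. Errors in the \emph{rank} can sustain, for exponentially long, an oscillation that the exact queue ends in linear time.

\section{Preliminaries and Related Work}

\subsection{Belief propagation}

We consider pairwise Markov random fields on a graph with $n$ nodes and variables $x_i\in\{-1,+1\}$. Node factors $\psi_i$ are positive. Edge factors $\psi_{ij}$ are non-negative, with $\psi_{ij}(+,+)$ and $\psi_{ij}(-,-)$ positive; this permits equality constraints, as in the tree benchmark of~\cite{AAK}. The model is \emph{attractive} if on every edge
\[ \psi_{ij}(+,+)\,\psi_{ij}(-,-)\ \ge\ \psi_{ij}(+,-)\,\psi_{ij}(-,+). \]
There are $N$ messages, one for each directed edge, with the update rule
\begin{equation}\label{eq:bp}
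\mu_{i\to j}(x_j)\ \propto\ \sum_{x_i}\psi_i(x_i)\psi_{ij}(x_i,x_j)\prod_{k\sim i,\ k\ne j}\mu_{k\to i}(x_i).
\end{equation}
We write $\mu_e(x)=(1+u_ex)/2$ with $u_e\in(-1,1)$, so that uniform messages correspond to $u=0$. Rule~\eqref{eq:bp} then reads $u_e\gets F_e(u)$, where $F_e$ does not depend on $u_e$.

In an attractive model, \emph{each $F_e$ is non-decreasing in every coordinate}. Indeed, let $r$ be the product of the odds of $\psi_i$ and of the incoming messages in~\eqref{eq:bp}. The new message has odds
\[ \frac{\psi_{ij}(+,+)\,r+\psi_{ij}(-,+)}{\psi_{ij}(+,-)\,r+\psi_{ij}(-,-)}, \]
which is non-decreasing in $r$.

Our examples use a standard reparameterization~\cite{WJW}. Write $x\oplus y=(x+y)/(1+xy)$ and $x\ominus y=x\oplus(-y)$. An empty $\oplus$-sum is $0$.

\begin{lemma}\label{lem:gauge}
Given a graph, couplings $\theta_{ij}\in[0,1]$ and reference values $\nu^0_e\in(-1,1)$, there is an attractive model in which the \emph{values} $\nu_e=u_e\oplus\nu^0_e$ obey the update rule
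\begin{equation}\label{eq:ising}
\nu_{i\to j}\ \gets\ \theta_{ij}\cdot\bigoplus_{k\sim i,\ k\ne j}\nu_{k\to i}.
\end{equation}
Uniform messages correspond to $\nu=\nu^0$. An update of $e$ from value $\nu$ to value $\nu'$ changes $u_e$ by $(\nu'\ominus\nu^0_e)-(\nu\ominus\nu^0_e)$.
\end{lemma}

\begin{proof}
Take
\[ \psi_i(x)=\prod_{k\sim i}(1+\nu^0_{k\to i}x),\qquad
\psi_{ij}(x_i,x_j)=\frac{1+\theta_{ij}x_ix_j}{(1+\nu^0_{j\to i}x_i)(1+\nu^0_{i\to j}x_j)}. \]
For $x=\pm1$ we have $(1+ax)(1+a'x)\propto1+(a\oplus a')x$. Multiplying~\eqref{eq:bp} by $1+\nu^0_{i\to j}x_j$ therefore gives
\[ 1+\nu_{i\to j}x_j\ \propto\ \sum_{x_i}(1+\theta_{ij}x_ix_j)\prod_{k\sim i,\ k\ne j}(1+\nu_{k\to i}x_i), \]
which is~\eqref{eq:ising}.
\end{proof}

We call the right-hand side of~\eqref{eq:ising} the \emph{target} of the message.

\subsection{Residual belief propagation}

The \emph{residual} of $e$ is $\res(e)=|F_e(u)-u_e|$. This is the $L^1$ norm of the change in $\mu_e$. For normalized binary messages every other norm is a constant multiple of it, including the $L^2$ norm used in~\cite{AAK}. Given a tolerance $\eps>0$, a message is \emph{active} if $\res(e)\ge\eps$.

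For a precision $\eta>0$, the \emph{priority} of $e$ is $\lfloor\log_{1+\eta}(\res(e)/\eps)\rfloor$, or $-\infty$ if the residual is zero. For $\eta=0$, the priority is the residual itself. Ties are broken by an arbitrary fixed order on the messages. The priority together with the position in this order is the \emph{key}, and the message with the highest key is the \emph{top} message.

In each \emph{step}, the scheduler returns a message and this message is updated. The update is \emph{useful} if the message was active. The algorithm stops when no message is active. In the \emph{full} variant, which is the one analyzed in~\cite{AAK}, the scheduler holds all messages. In the \emph{worklist} variant, it holds only the active ones. The \emph{exact} scheduler always returns the top message, so for it the variants coincide.

\subsection{Related work}

\paragraph{Convergence of belief propagation.}
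Elidan et al.~\cite{EMK} prove that asynchronous schedules converge when the synchronous update is a max-norm contraction; Mooij and Kappen~\cite{MK} give sufficient conditions for contraction. Gonzalez et al.~\cite{GLG} analyze residual splash on chains. Knoll et al.~\cite{KRTP} observe experimentally that the residual schedule can cycle, and propose noise injection and weight decay as remedies.

For ferromagnets, Dembo and Montanari~\cite{DM} and Koehler~\cite{Koe} obtain convergence without contraction. Their results concern the synchronous schedule, fields of one sign, and non-negative or all-ones initial messages. In that setting they also identify the limit, which we do not.

\paragraph{Monotone systems.}
In a monotone system, an upward update can never enable a downward one. This standard observation yields, from every state, \emph{some} short sequence of updates that reaches a fixed point; see Melliti et al.~\cite{MRRS} for Boolean networks. We use the same observation. What Theorem~\ref{thm:exact} adds is that the residual schedule, which ignores the direction of updates, divides itself into few one-directional stretches.

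\paragraph{Relaxed schedulers.}
The rank errors of the Multiqueue are analyzed in~\cite{AKLN,WW}. Alistarh, Koval and Nadiradze~\cite{AKN} note that, for their algorithms, a $q$-relaxed scheduler trivially increases the work by a factor of at most $O(q)$. They also prove that the Multiqueue can cause $\Omega(\log n)$ additional steps. Their bound and the adversarial factor $\Omega(q)$ of~\cite{AAK} are the closest earlier lower bounds that we know.

\section{Exact Priority-based Belief Propagation}

\subsection{Rounded priorities}

Call a step a \emph{record} if it returns a key lower than all keys returned before. The first step is a record. A scheduler is \emph{guarded} if every record step returns the top message. The exact scheduler is guarded.

\begin{theorem}\label{thm:exact}
Let $0<\eta\le1$. On every attractive binary model and from all initial messages, residual belief propagation with a guarded scheduler stops after at most $4N^2/(\eta\eps)$ updates.
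\end{theorem}

\begin{proof}
Call $e$ \emph{rising} if $F_e(u)>u_e$ and \emph{falling} if $F_e(u)<u_e$. Divide the execution into \emph{epochs}, each consisting of a record and all steps before the next record.

Consider an epoch whose record has key $\kappa$ and priority $\ell$. The record returns the top message, which is active, so $\ell\ge0$. Every step of the epoch returns a key at least $\kappa$, and hence a message with residual at least $\eps(1+\eta)^\ell$.

Suppose that the record returns a rising message; the other case is symmetric. We claim that throughout the epoch every falling message has key less than $\kappa$. This holds at the start, since keys are distinct and $\kappa$ is the highest. Whenever it holds, the next message $e$ returned in the epoch is rising. Updating $e$ raises $u_e$ and makes $\res(e)$ zero. For $e'\ne e$, it leaves $u_{e'}$ unchanged and does not decrease $F_{e'}(u)$. So a message that is falling after the update was falling before it, with at least as large a residual. This proves the claim.

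Consequently, every step of the epoch increases $\sum_eu_e\in(-N,N)$ by at least $\eps(1+\eta)^\ell$. The keys of the records strictly decrease, so at most $N$ records have priority $\ell$. The total number of steps is at most
\[ \sum_{\ell\ge0}N\cdot\frac{2N}{\eps(1+\eta)^\ell}=\frac{2N^2(1+\eta)}{\eta\eps}\le\frac{4N^2}{\eta\eps}.\qedhere \]
\end{proof}

Flipping the sign of a variable leaves all residuals unchanged. The theorem therefore also covers every model that becomes attractive after such flips, such as antiferromagnets on bipartite graphs. The algorithm does not need to know the flips.

\subsection{Unrounded priorities}

With real-valued priorities there can be infinitely many records, and their residuals need not tend to zero.

\begin{theorem}\label{thm:forever}
Let $\eta=0$ and $\eps\le1$. There are an attractive model on $16$ nodes and initial messages for which residual belief propagation with the exact scheduler never stops, however ties are broken.
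\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:gauge} with $\nu^0=0$. For $i\in\mathbb Z_4$, take an edge $w_iv_i$ with coupling $3/4$, and two paths of length two from $v_i$ to $w_{i+1}$ with couplings $1$. \emph{Stage $i$} consists of the five messages on these edges that are directed from $w_i$ towards $w_{i+1}$. All messages in the opposite direction start at $0$.

If all messages of stage $i$ have value $a$, then $w_{i+1}\to v_{i+1}$ has target $f(a)=\frac34(a\oplus a)$. The function $f$ is odd and increasing. For $a\in(1/\sqrt2,\,0.8]$ it satisfies $1/\sqrt2<f(a)<a$. For such an $a$, let $S(a)$ be the state in which the four stages have values
\[ a,\quad f(a),\quad -a,\quad -f(a). \]

In $S(a)$, the first messages of stages $0$ and $2$ have residual $\rho=a+f^2(a)>\sqrt2$, where $f^k$ denotes the $k$th iterate. Each other message of these two stages acquires residual $\rho$ when its predecessor is updated. Meanwhile, messages of stages $1$ and $3$ have residual at most $f(a)+f^3(a)<\rho$, and messages in the opposite direction have residual at most $0.8<\rho$.

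The next ten steps therefore update exactly the messages of stages $0$ and $2$. The stages then have values $-f^2(a),f(a),f^2(a),-f(a)$. This is a rotation of $S(f(a))$, so the execution from $S(0.8)$ continues forever.
\end{proof}

\begin{remark}
The factor $N^2$ in Theorem~\ref{thm:exact} cannot be improved. Take a path with couplings $1$ and $\nu^0=0$. Let the forward messages alternate between $\pm1/2$, let the backward messages be $0$, and break ties towards the far end. Each sign change then travels to the far end before the next one starts, for $\Omega(N^2)$ updates.

The factor $1/\eta$ cannot be improved either. Run the preceding proof on a plain $4$-cycle with couplings $\theta=1/(1+\eta)$, so that $f(a)=\theta a$. The residuals of stages $1$ and $3$ are at most $\theta\rho$, so rounding preserves the schedule. For $\eps=1/3$, this gives $\Omega(1/\eta)$ updates.
\end{remark}

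\section{Dynamics of Relaxed Belief Propagation on a Cycle}

\paragraph{Analytical model.}
As in~\cite{AAK,AKN}, we count the updates in a sequential execution driven by a relaxed scheduler. We consider two kinds of scheduler.

A possibly randomized and adaptive scheduler is \emph{$q$-noisy} if it has the following properties.
\begin{enumerate}
\item \textbf{Rank bound.} It always returns one of the $q$ highest keys.
\item \textbf{Fairness.} Given any history, with probability at least $1/2$, one of the next $q$ steps returns the message that is on top at that step.
\item \textbf{Noise.} Given any history, with probability at least $1/2$, one of the next $q$ steps either returns an active message other than the top one, or begins with fewer than two active messages.
\end{enumerate}
A uniform choice among the top $q$ keys is $q$-noisy. So is the scheduler that returns the second highest key in every $q$th step and is otherwise exact. The latter is $2$-relaxed in the sense of~\cite{AKN}, however large $q$ is.

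The \emph{Multiqueue} consists of $m\ge3$ exact queues. A message that is active initially, or becomes active later, is placed in an independent uniformly random queue, where it stays while it remains active. A step samples two queues uniformly, with or without replacement, and returns the better of their top elements, if there is one. Rank the queues by their top elements. The queue of rank $r$ is used with probability $\pi_r=(2(m-r)+1)/m^2$ or $\pi_r=(m-r)/\binom m2$, respectively. In both cases,
\begin{equation}\label{eq:pi}
\pi_1\ge1/m,\qquad \pi_2\ge\pi_1/2,\qquad \pi_r\ge(1+1/m)\,\pi_{r+1}.
\end{equation}
In particular, the Multiqueue has the fairness property whenever $m\le q$.

\begin{theorem}\label{thm:relaxed}
There are constants $c_0,C_0>0$ with the following property. Fix $\eps\in(0,1/3]$, and let $q\ge3$ and $n\ge C_0q^{10}$. There is an attractive binary model with $n$ nodes and exactly one cycle such that the following statements hold from uniform initial messages, for every $\eta\in[0,0.03]$, for every tie-breaking order, and in both variants.
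\begin{itemize}[leftmargin=4.5mm]
\item \textbf{\emph{Exact scheduler.}} The algorithm stops after $O(n)$ updates.
\item \textbf{\emph{Relaxed schedulers.}} With any $q$-noisy scheduler, or a Multiqueue with $3\le m\le q$ queues, the algorithm performs at least $\exp(c_0n/q^9)$ useful updates with probability at least $1-\exp(-c_0n/q^9)$.
\end{itemize}
In the worklist variant, both statements also hold for a model with two independent cycles in which all factor entries lie between $\Omega(1/n)$ and $O(1)$.
\end{theorem}

The idea is to let two sign changes chase each other around the cycle, with termination only when they meet. The exact scheduler leaves one of them waiting at a message of low priority until the other catches up. A relaxed scheduler lets the waiting one through in time. Two groups of leaves then occupy the scheduler until the two sign changes have swapped roles, and the situation repeats.

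\subsection{The construction}

For an integer $R\ge q$, put
\[ W=40q^3R,\qquad K=10qW,\qquad M=200q^3K. \]
We describe the two models together. The \emph{hard} model has the cycle $v,p_1,w,y_0,\dots,y_K,v$. The \emph{soft} model has an additional node $p_2$, adjacent to $v$ and $w$. In both, $v$ has $M+W$ further neighbors, which are leaves, and there are $W$ isolated edges.

The \emph{forward} messages are
\[ b=(y_K\to v),\quad d_i=(v\to p_i),\quad d_i'=(p_i\to w),\quad c=(w\to y_0),\quad t_k=(y_{k-1}\to y_k), \]
for $1\le k\le K$, together with the messages from $v$ to its leaves. The leaf messages form sets $L_1$ and $L_2$ of sizes $M$ and $W$. The set $L_0$ contains one message from each isolated edge. All remaining messages are \emph{backward}. Each forward message has an \emph{amplitude}:
\begin{center}
\begin{tabular}{lccccccc}
\toprule
 & $c$ & $t_k$ & $b$ & $d_i$ & $d_i'$ & $L_1$ & $L_2$\\
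\midrule
hard & $0.6$ & $0.6$ & $0.6$ & $0.6$ & $0.6$ & $0.4$ & $0.25$\\
soft & $0.6$ & $0.6-\frac{k}{1000(K+1)}$ & $0.599$ & $0.52$ & $0.5$ & $0.4$ & $0.25$\\
\bottomrule
\end{tabular}
\end{center}
Predecessors are taken in the cyclic order $b,d_i,d_i',c,t_1,\dots,t_K$, and the predecessor of a leaf message is $b$. The coupling on the edge of a forward message is its amplitude divided by that of its predecessor. The one exception is $c$ in the soft model, whose coupling is $3/4$; note that $\frac34(0.5\oplus0.5)=0.6$. Isolated edges have coupling $1/2$.

A forward message has \emph{sign} $s\in\{-1,+1\}$ if its value is $s$ times its amplitude. We apply Lemma~\ref{lem:gauge} with the following reference values, which are also the initial values.
\begin{itemize}[leftmargin=4.5mm]
\item All $t_k$ have sign $+1$. All $d_i$, $d_i'$ and leaf messages have sign $-1$.
\item The message $b$ has value $-15/17$, the message $c$ has value $7/9$, and each message of $L_0$ has value $0.91$.
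\item Backward messages have value $0$, with three exceptions in the soft model. The two \emph{frozen} messages $w\to p_i$ have value $\gamma=1-\eps/10$, and the \emph{stray} message $y_0\to w$ has value $0.5$.
\end{itemize}
In the soft model, all couplings are at most $1-\Omega(1/K)$, and each node has at most three incoming messages with non-zero reference value. The formulas in Lemma~\ref{lem:gauge} thus give the claimed bounds on the factor entries.

\paragraph{The start-up.}
Let $\Sigma$ consist of $b$, $c$ and the frozen messages. Suppose that only messages of $\Sigma\cup L_0$ have been updated so far. Then the targets of these messages are constant: $b$ has a target of sign $+1$, $c$ has a target of sign $-1$, and the others have target $0$. For a frozen message, this is because $(-0.5)\oplus0.5=0$.

Until they are updated, $b$ has residual above $0.96$, $c$ has residual $0.6\oplus\frac79=\frac{31}{33}$, the frozen messages have residual $\gamma>0.96$, and the messages of $L_0$ have residual $0.91$. After the update, their residual is zero.

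Every other message has residual at most $15/17=0.6\oplus0.6$ during this time. Such a message is still at its reference value, so its residual is $|\text{target}\ominus\text{value}|$. There are three cases in which this is not zero.
\begin{itemize}[leftmargin=4.5mm]
\item The message is a successor of $b$ or $c$. Before its predecessor is updated, its target and value are both positive or both negative, with absolute values at most $15/17$. Afterwards, its residual is $a\oplus a$, where $a\le0.6$ is its amplitude.
\item The message is $p_i\to v$ in the soft model. Its residual is at most $0.52/0.599<15/17$.
\item The message is the stray message. Its residual is $0.5$.
\end{itemize}
The ratios $\frac{31}{33}:0.91$ and $0.91:\frac{15}{17}$ exceed $1.03$. So, with or without rounding, the pending messages of $\Sigma$ outrank those of $L_0$, which outrank all others. The start-up \emph{succeeds} if all of $\Sigma$ is updated before any message outside $\Sigma\cup L_0$.

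\paragraph{The dynamics after the start-up.}
After a successful start-up, all forward messages have signs, and all backward messages other than the stray one have value $0$. Updating a forward message copies the sign of its predecessor. For $c$ in the soft model this requires $d_1'$ and $d_2'$ to agree, which will be so whenever $c$ is updated below.

A frozen message now has value $0$ and a target $z$ with $|z|\le0.5\oplus0.5=0.8$. Its residual is
\[ \frac{|z|(1-\gamma^2)}{1-z\gamma}\le8(1-\gamma)<\eps, \]
so in the worklist variant it is never updated again. The stray message has target $0$ and influences only the frozen messages. All other backward messages have residual zero. In the hard model every inactive message has residual zero, so returning one in the full variant has no effect.

By Lemma~\ref{lem:gauge}, active messages have the following residuals:
\begin{center}
\begin{tabular}{ccccccc}
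\toprule
$L_0$ & $d_i,\ d_i',\ t_k$ & $L_1$ & $c$ & stray & $L_2$ & $b$\\
\midrule
$0.91$ & $[0.8,\,15/17]$ & $20/29$ & $20/33$ & $1/2$ & $8/17$ & $[0.368,\,0.370]$\\
\bottomrule
\end{tabular}
\end{center}
While $d_1'$ and $d_2'$ disagree, the residual of $c$ is smaller than shown. All entries exceed $\eps$, and consecutive columns differ by a factor greater than $1.03$. Keys therefore decrease strictly from left to right. We call the messages of the first two columns \emph{fast}.

\subsection{The analysis}

In this subsection, \emph{with high probability} means with failure probability $O(q^2M)\,e^{-R/(24q^2)}$. We use two simple facts about both kinds of scheduler.

\paragraph{Progress.}
If each of $8k$ trials succeeds with conditional probability at least $1/2$, then by Azuma's inequality at least $2k$ succeed, except with probability $e^{-k}$. By fairness, starting at any stopping time, at least $2k$ of the next $8qk$ steps return the top message, except with probability $e^{-k}$.

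\paragraph{Covering.}
We say that $L_j$ \emph{covers} a $q$-noisy scheduler if at least $q$ of its members are active. It covers the Multiqueue if every queue contains an active member. While $L_j$ covers, no message ranked below all its active members can be returned.

Suppose that $Z\ge2q$ members of $L_j$ are active. For a $q$-noisy scheduler, $L_j$ covers until more than $Z-q$ of them have been updated. For the Multiqueue, suppose that they lie in independent uniform queues. By the Chernoff bound, every queue holds more than $Z/(2m)$ of them, except with probability $me^{-Z/(8m)}$. In both cases, \emph{$L_j$ covers until more than $Z/(2q)$ of its members have been updated}. We only use this with $Z\ge W/(2q)$, where it holds with high probability.

\medskip
A \emph{round with sign $s$} starts, after a successful start-up, in a state with the following properties.
\begin{enumerate}
\item The message $b$ has sign $s$, and $d_i$, $d_i'$ and $c$ have sign $-s$.
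\item For some $1\le k\le K$, the messages $t_1,\dots,t_{k-1}$ have sign $-s$ and $t_k,\dots,t_K$ have sign $s$.
\item At least $M/2$ members of $L_1$ and at least $W/(2q)$ members of $L_2$ have sign $-s$, and so are active. For the Multiqueue, their queues are independent and uniform given the execution so far.
\end{enumerate}

\begin{lemma}\label{lem:round}
With high probability, a round with sign $s$ is followed by a round with sign $-s$.
\end{lemma}

\begin{proof}
\emph{Phase 1: the fast messages finish, and $L_1$ drains.}
The set $L_1$ covers for at least $M/(4q)>8qK$ steps. While it covers, only fast messages and members of $L_1$ are returned. As long as $b$ and $c$ are unchanged, at most $K+4+W\le2K$ useful updates of fast messages are possible. Whenever some fast message is active, the top message is fast.

Let $\tau$ be the first time at which no fast message is active. By the progress bound, $\tau\le8qK$ with high probability. At time $\tau$, all $d_i$ and $d_i'$ have sign $s$ and all $t_k$ have sign $-s$. Thus both $b$ and $c$ are active.

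Let $\sigma>\tau$ be the first time at which $L_1$ does not cover. With high probability, at most $R$ members of $L_1$ are active at time $\sigma$. For a $q$-noisy scheduler this is immediate from $q\le R$. For the Multiqueue it is Claim~\ref{claim:balance} in Appendix~\ref{app:balance}.

\emph{Phase 2: $c$ is updated before $b$.}
No member of $L_2$ is updated in this round before time $\sigma$. Hence $L_2$ covers for at least $W/(4q^2)=10qR$ further steps, during which $b$ cannot be returned. Until $c$ is updated, the top message is either $c$ or one of the at most $R$ remaining members of $L_1$. By the progress bound with $k=R$, the message $c$ is updated within $8qR$ steps with high probability. It receives sign $s$.

\emph{Phase 3: $b$ is updated before $t_K$.}
Now sign $s$ travels along $t_1,t_2,\dots$. Until $b$ or $t_K$ changes, exactly one $t_k$ is active, it is the top message, and $b$ is active as well. Apart from $t_k$ there are at most $R+W+2\le2W$ active messages, and no new ones appear. It therefore suffices to show that, unless $b$ has already been updated, $2W$ steps return an active non-top message before $t_K$ changes.

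For a $q$-noisy scheduler, apply the noise property to $8W$ consecutive windows of $q$ steps. A window also counts as a success if $b$ has been updated by its end. At least $2W$ windows succeed, except with probability $e^{-W}$. Since $8qW<K$, the sign cannot have reached $t_K$ in this time.

For the Multiqueue, each $t_k$ is placed in a queue other than that of $b$ with probability at least $2/3$. In that case the second best queue has an active top element. By~\eqref{eq:pi}, the next active message returned is then different from $t_k$ with probability at least $\pi_2/(\pi_1+\pi_2)\ge1/3$. (A similar comparison appears in~\cite{AKN}.) This gives $K$ trials, each with conditional success probability at least $2/9$, where trials after the update of $b$ count as successes. Since $2K/9>6W$, the Chernoff bound gives at least $2W$ successes, except with probability $e^{-W/2}$.

\emph{The next round.}
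When $b$ is updated, it receives sign $-s$. Properties (1) and (2) then hold with $-s$ in place of $s$. The leaf messages with sign $s$ become active, and in the Multiqueue they receive fresh queues. At least $M-R\ge M/2$ of them belong to $L_1$.

Suppose that $Z$ members of $L_2$ were active at the start of the round. Since $b$ was returned, $L_2$ had stopped covering, so more than $Z/(2q)$ of them were updated. Hence at least $W-Z+Z/(2q)\ge W/(2q)$ members of $L_2$ have sign $s$. This proves property (3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relaxed}]
The construction has at most $10^5q^7R$ nodes. Take $R=\lfloor n/(10^5q^7)\rfloor$ and add isolated nodes to reach $n$.

\emph{Exact scheduler.}
The scheduler first updates $\Sigma$, so the start-up succeeds. It then updates the fast messages, $L_1$ and $c$, in this order. Next it updates $t_1,\dots,t_K$ to sign $+1$, which makes $b$ inactive. Only the stray message and $L_2$ remain, and after updating them the algorithm stops. No message is updated more than twice.

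\emph{Relaxed schedulers.}
With high probability, $L_0$ covers for the first $W/(2q)>8qR$ steps, and at least $2R\ge|\Sigma|$ of the first $8qR$ steps return the top message. Then the start-up succeeds. When it ends, $b$ and all $t_k$ have sign $+1$, and all other forward messages have sign $-1$. Since $L_0$ has covered throughout, the queues of the leaf messages have had no influence on the execution. So a round with sign $+1$ starts, with $k=1$.

Let $x=R/(24q^2)$, which is $\Theta(n/q^9)$. For large $C_0$ we have $x\ge q$, so $q^2M$ is bounded by a fixed polynomial in $x$. Increasing $C_0$ if necessary, the start-up and each application of Lemma~\ref{lem:round} fail with probability at most $e^{-x/2}$. By a union bound, $\lfloor e^{x/4}\rfloor$ rounds are completed, except with probability $2e^{-x/4}$. Each round contains a useful update.
\end{proof}

\begin{remark}
A cycle is necessary. On a tree, a message changes at most once more than all its inputs together. By induction, $\mu_{i\to j}$ changes at most as many times as there are nodes on the side of $i$. Every schedule therefore performs at most $n(n-1)$ useful updates on a forest.
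\end{remark}

\section{Discussion}

On attractive models, residual belief propagation with rounded priorities is always polynomial with an exact queue, and can be exponential with the Multiqueue. Rank and fairness guarantees alone therefore give no polynomial bound on the overhead of relaxation once the graph has a cycle. Theorem~\ref{thm:exact} also locates the harmful errors. A scheduler may reorder updates freely, provided that it is exact whenever it goes below the lowest key returned so far.

Theorem~\ref{thm:exact} concerns the usual stopping rule, and says nothing about the accuracy of the marginals. Theorem~\ref{thm:relaxed} is a worst-case statement in the sequential model. Its constants are large and the exponent of $q$ is not optimized, so it does not conflict with the small overheads measured in~\cite{AAK}.

We leave two questions open. The first is whether an exponential gap is possible when both the degrees and the coupling strengths are bounded. The second is whether a guarded scheduler can be implemented so that it scales as well as the Multiqueue.

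\appendix
\section{Balance of the Multiqueue}\label{app:balance}

It remains to show that the queues run out of $L_1$ at nearly the same time. This is a rank estimate in the spirit of~\cite{AKLN,WW}. We prove it directly, since we need an exponential tail and must allow for the initial interference of the fast messages.

\begin{claim}\label{claim:balance}
In Phase 1 of Lemma~\ref{lem:round} for the Multiqueue, with high probability at most $R$ members of $L_1$ are active at time $\sigma$.
\end{claim}

\begin{proof}
Call the members of $L_1$ that are active at the start of the round \emph{items}, and list them by decreasing key. This list does not depend on their queues. Put $T=8qK$, $\beta=1/(3m)$ and $\lambda=R/(2m)$. As shown in Phase 1, with high probability $\tau\le T$, and every queue starts with more than $M/(4m)\ge2T/\beta$ items. Between times $\tau$ and $\sigma$, every step removes an item.

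We use the following tail bound. Consider a sum in which each non-zero increment, given the past and given that it is non-zero, lies in an interval of length $3$ and has mean at most $-\beta/3$. By Hoeffding's lemma, the exponential of $\beta/4$ times the sum is a supermartingale. So the sum ever exceeds $\lambda$ with probability at most $e^{-\beta\lambda/4}=e^{-R/(24m^2)}$. We apply this twice for each ordered pair of distinct queues $i,j$.

First, let $N_i$ and $N_j$ count the items placed in $i$ and $j$ within a suffix of the list. As the suffix grows, $N_i-(1+\beta)N_j$ has non-zero increments of mean $-\beta/2$. Hence, with high probability, every suffix satisfies
\begin{equation}\label{eq:labels}
N_i\le(1+\beta)N_j+\lambda.
\end{equation}

Second, start at one of the times $\tau,\dots,\tau+M$. Count the removals $P_i$ and $P_j$ from the two queues for as long as $i$ has a better top element than $j$, stopping at $\sigma$ at the latest. By~\eqref{eq:pi}, a removal from one of the two is from $j$ with probability at most $1/(2+3\beta)$. So $(1+2\beta)P_j-P_i$ has non-zero increments of mean at most $-\beta/(2+3\beta)\le-\beta/3$. By a union bound over starting times, with high probability all these counts satisfy
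\begin{equation}\label{eq:pops}
P_i\ge(1+2\beta)P_j-\lambda.
\end{equation}

Let $j$ be the queue that loses its last item at time $\sigma$, and fix $i\ne j$. Let $\tau'\in[\tau,\sigma]$ be the least time such that $i$ has a better top element than $j$ at all times $\tau',\dots,\sigma-1$. Count $P_i$ and $P_j$ from time $\tau'$.

Suppose that $\tau'=\tau$. Apply~\eqref{eq:labels} to the whole list. Since $P_j\ge N_j-T$, the number of items left in $i$ at time $\sigma$ is at most
\[ N_i-P_i\le2\lambda+(1+2\beta)T-\beta N_j\le2\lambda. \]

Suppose that $\tau'>\tau$. At time $\tau'-1$, queue $j$ had the better top element, and the next step removed it. Let $z$ be the top element of $i$ at time $\tau'$. All items already removed from $i$ or $j$ precede $z$ in the list, and all other items of these two queues lie in the suffix that begins with $z$. For this suffix we have $P_j=N_j$. By~\eqref{eq:labels} and~\eqref{eq:pops}, the number of items left in $i$ is $N_i-P_i\le2\lambda$.

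Summing over $i$, at most $2m\lambda=R$ items remain.
\end{proof}

\end{document}
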